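# FINDING A FEASIBLE POINT OF A NEARLY MONOTONE TENSOR COMPLEMENTARITY PROBLEM IS HARD IN EVERY EVEN ORDER AT LEAST SIX

Claude

*Autonomous unpublished manuscript*

**Abstract.** The potential reduction method for tensor complementarity problems with strong $P$ tensors needs an almost feasible starting point. For matrices, linear programming supplies such a point, and the whole problem is polynomially solvable when the handicap is bounded. We show that tensors of any fixed even order $m\ge6$ behave differently. For $n$-dimensional positive definite strong $P$ tensors of handicap at most $2^{-n}$, finding any $x\neq0$ with $\mathcal Ax^{m-1}\ge0$ is PromiseUEOPL-hard. Without any complexity assumption, a deterministic algorithm that sees the tensor through values and Jacobians needs at least $n^{m-4}/(\log n)^{6m}$ evaluations in the worst case, for large $n$. By comparison, $O(n^{m-2})$ evaluations determine the whole map.

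## 1. Introduction

The tensor complementarity problem (TCP) replaces the matrix of the linear complementarity problem by a tensor; see [12] for a survey. Che, Qi and Wei [5] studied it for positive definite tensors. Bai, Huang and Wang [1] introduced strong $P$ tensors, for which it always has exactly one solution.

Zhang, Chen and Zhao [21] proposed a potential reduction method for diagonalizable positive definite tensors, whose maps are monotone. Liu and Wang [15] extended its analysis to strong $P$ tensors, and asked for still weaker conditions and for other effective algorithms. The method starts from an almost feasible point. Such a point is shown to exist in [15, Remark 1], and in the examples of [15] it is found by hand. This leaves open what the weaker condition costs, and even whether the method can be started efficiently.

For matrices, a starting point is found by linear programming. Moreover, Kojima, Megiddo, Noma and Yoshise [14] bounded the running time by a polynomial in the input length and the *handicap*, which measures the failure of monotonicity. The dependence on the handicap has recently been improved [7, 17]. Iteration bounds for nonlinear nonmonotone maps, such as those in [13], involve an additional smoothness constant. One might hope that a fixed polynomial degree could replace that constant.

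We prove two lower bounds against this hope, for every fixed even order $m\ge6$. Both concern tensors that are positive definite, are strong $P$, and have handicap at most $2^{-n}$.

* Finding a feasible point is PromiseUEOPL-hard (Theorem 3.1). A polynomial-time way to start the method would therefore solve all $P$ matrix linear complementarity problems and all simple stochastic games in polynomial time [8].
* A deterministic method based on values and Jacobians needs $n^{m-4-o(1)}$ evaluations to find a feasible point in the worst case (Theorem 3.2). This is within a factor $n^{2+o(1)}$ of the cost of interpolating the map.

With handicap zero and the same bounds on the data, the task takes polynomial time, and the exponent in the number of evaluations is independent of $m$. Thus, on the scale of handicaps, monotonicity is the exact limit of such a guarantee.

The closest hardness results we know concern discrete contraction maps given by circuits [8], Tarski fixed points [2], and games with a unique equilibrium [11]. They treat neither feasibility nor small handicap. Our binary counter adapts the pebbling idea of [3], as used in [4, 8]. Graded scaling of matrices with positive leading minors goes back to [9], and the difference between leading minors and all principal minors for nonlinear maps goes back to [10]. Our bound on the handicap is modeled on the resolvent characterization in [17, Theorem 1.1]. Theorem 3.2 uses a resisting oracle in the sense of [19].

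Section 2 collects definitions and known results. Section 3 states the two theorems, constructs the hard tensors in three steps, and completes the proofs. Section 4 lists what remains open.

## 2. Preliminaries

Throughout, $m\ge6$ is a fixed even integer, $e$ is the vector of ones, and $e_i$ is the $i$-th unit vector. We write $\|\cdot\|$ for the Euclidean and spectral norms, and $\|\cdot\|_\infty$ for the maximum norm and its operator norm. The submatrix of $M$ with rows $I$ and columns $I'$ is $M[I,I']$.

For a real tensor $\mathcal A$ of order $m$ and dimension $n$, put
$$(\mathcal Ax^{m-1})_i=\sum_{i_2,\dots,i_m}a_{ii_2\cdots i_m}x_{i_2}\cdots x_{i_m},\qquad \mathcal Ax^m=x^\top\mathcal Ax^{m-1}.$$
A point $x$ is *feasible* for TCP$(\mathcal A,q)$ if $x\ge0$ and $\mathcal Ax^{m-1}+q\ge0$. It is a *solution* if these two vectors are also orthogonal.

**Definition 2.1.** Let $F(x)=\mathcal Ax^{m-1}$ and $\sigma_i(x,x')=(x_i-x_i')(F_i(x)-F_i(x'))$. The tensor $\mathcal A$

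(i) is **positive definite** if $\mathcal Ax^m>0$ for all $x\ne0$;

(ii) is a **strong $P$ tensor** [1] if $\max_i\sigma_i(x,x')>0$ for all $x\ne x'$;

(iii) has **handicap at most $\kappa$** if $F$ is a $P_*(\kappa)$ map [14, 22], that is,
$$\sum_i\sigma_i(x,x')+4\kappa\sum_i\max\{\sigma_i(x,x'),0\}\ge0\qquad\text{for all }x,x'\in\mathbb R^n.$$

Handicap zero means that $F$ is monotone.

**Theorem 2.2.** (i) [1] If $\mathcal A$ is a strong $P$ tensor, then TCP$(\mathcal A,q)$ has a unique solution for every $q$.

(ii) [18] Let $F:\mathbb R^n\to\mathbb R^n$ be $C^1$, with all principal minors of $F'$ nonnegative everywhere. Then for $x\ne x'$ there is an $i$ with $x_i\neq x_i'$ and $(x_i-x_i')(F_i(x)-F_i(x'))\ge0$.

(iii) (Hadamard; see [20]) If $F:\mathbb R^n\to\mathbb R^n$ is $C^1$ and $\|F'(x)^{-1}\|\le C$ everywhere, then $F$ is a diffeomorphism onto $\mathbb R^n$ and $F^{-1}$ is $C$-Lipschitz.

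**Definition 2.3.** Let $\Lambda\ge1$. A square matrix with entries in $[-\Lambda,\Lambda]$ is **$\Lambda$-nested** if its leading principal minors are at least $1/\Lambda$. It is a **$\Lambda$-$P$ matrix** if all its principal minors are at least $1/\Lambda$.

Expanding determinants gives the following stability property. If each entry of such an $n\times n$ matrix changes by at most $(2n\Lambda)^{-2n}$, the matrix keeps its property with $2\Lambda$ in place of $\Lambda$.

**Definition 2.4.** (cf. [4]) A **verifiable line** is a sequence $v_0,\dots,v_{2^k-1}\in\{0,1\}^b$, given by $v_0$ and two Boolean circuits such that
$$\mathrm{Ver}(t,v)=1\iff v=v_t,\qquad \mathrm{Suc}(t,v_t)=v_{t+1}\quad(t<2^k-1).$$
Its **sink** is $v_{2^k-1}$.

Finding the sink is PromiseUEOPL-hard, by the following standard argument. The defining problem of that class [8] gives circuits for the arcs of a graph on $\{0,1\}^b$ and for a potential with values in $\{0,\dots,2^k-1\}$. Its promise implies that the arcs form one path, which starts at the zero word with potential $0$ and along which the potential strictly increases. The task is to find the end of the path. Let $v_t$ be the last vertex of the path with potential at most $t$. Then Ver and Suc are computed by inspecting the arcs at the given vertex.

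Circuits consist of AND and NOT gates. For Theorem 3.2 only, we also allow **memory gates**. A memory gate applies a form $p$ of degree $m-3$, with coefficients in $[-2,2]$, to its input bits. It returns $0$ if $|p|\le1/4$ and $1$ if $|p|\ge1/2$. We require that one of these cases occurs for every Boolean input of the circuit.

Finally, let $S$ be a size parameter, large in terms of $m$. A number is **moderate** if its absolute value is at most $2^{S^c}$ for an absolute constant $c$. A **tolerance** is a number $2^{-S^c}$ with $c$ an absolute positive integer. Sums and products of $S^{O(1)}$ uniformly moderate numbers are moderate. The small and large parameters below are chosen in a fixed finite order, as tolerances or their reciprocals. They therefore depend only on $S$ and have polynomial length.

## 3. Main results

Let $\mathcal C_c(m,n)$ be the set of strong $P$ tensors of order $m$ and dimension $n$ that have handicap at most $2^{-n}$ and satisfy
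$$\mathcal Ax^m\ge\|x\|^m\quad(x\in\mathbb R^n),\qquad |a_{i_1\cdots i_m}|\le2^{n^c}.\tag{1}$$
We study the task
$$\text{find }x\neq0\text{ with }\mathcal Ax^{m-1}\ge0.\tag{2}$$
An *evaluation* at a point $x\in\mathbb R^n$ returns $\mathcal Ax^{m-1}$ and its Jacobian exactly. There is an absolute constant $c$ for which the next two theorems hold.

**Theorem 3.1.** *For every fixed even $m\ge6$, problem (2) is PromiseUEOPL-hard for rational tensors in $\bigcup_n\mathcal C_c(m,n)$, given by their entries.*

**Theorem 3.2.** *Let $m\ge6$ be even and let $n$ be sufficiently large in terms of $m$. Consider a deterministic algorithm that solves (2) for all tensors in $\mathcal C_c(m,n)$ and accesses the tensor only through evaluations. On some tensor in this class it makes at least $n^{m-4}/(\log n)^{6m}$ evaluations, whatever computation it performs between them.*

The entries of the Jacobian are forms of degree $m-2$. Hence $\binom{n+m-3}{m-2}=O(n^{m-2})$ evaluations determine the Jacobian and, by Euler's identity, the map.

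**Remark 1.** Each of the following solves (2), so both theorems apply to finding it.

(i) A feasible point of TCP$(\mathcal A,q)$ for any $q<0$.

(ii) The vector $x$ of a starting point for [15, Algorithm 3.1] with $q=-e$ and $\epsilon\le1$. Such a point has $x,y>0$ and $\|y-\mathcal Ax^{m-1}+e\|_\infty<\epsilon$.

(iii) A point whose natural residual $\|\min\{x,\mathcal Ax^{m-1}-e\}\|_\infty$ is smaller than that of the origin.

The length of the output is not the obstacle. By (1), the solution of TCP$(\mathcal A,-3e)$ has $\|x\|^{m-1}\le3\sqrt n$. Rounding it gives a positive rational vector of polynomial length with $\mathcal Ax^{m-1}\ge2e$.

**Remark 2.** Suppose that (1) holds and the handicap is zero. Let $X=[0,2n+2]^n$. The ellipsoid method for monotone variational inequalities ([16]; see [6, Theorem 2.7]) finds $x\in X$ with
$$(\mathcal Ax^{m-1}-2e)^\top(x-x')\le1\qquad\text{for all }x'\in X.$$
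It takes polynomial time and uses $O(n^{c'})$ evaluations, with $c'$ independent of $m$. Taking $x'=0$ gives $\|x\|\le2\sqrt n+1$. Taking $x'=x+e_i$ then shows that $x$ is feasible for $q=-e$.

### 3.1. A change of basis

For $0<\delta<1$, put
$$V=\big((-1)^{n-s}s^{j-1}\big)_{j,s=1}^n,\qquad D=\operatorname{diag}(1,\delta,\dots,\delta^{n-1}),\qquad B=DV.$$
All minors of $V$ are integers of modulus at most $n^{n^2}$. For $|I|=k$, the Vandermonde minor $V_I=\det V[\{1,\dots,k\},I]$ is nonzero.

**Lemma 3.3.** *There is an absolute constant $c_0$ with the following property. Let $0<\kappa\le1$ and $\delta\le\kappa(2n\Lambda)^{-c_0n^3}$. If $J$ is $\Lambda$-nested and $M=B^\top JB$, then*

(i) *every principal minor of $M$ is at least $\delta^{n^2}/(2\Lambda)$;*

(ii) *$\|2(I+\Delta M\Delta)^{-1}-I\|\le1+\kappa$ for every positive diagonal matrix $\Delta$.*

*Proof.* Let $J_k$ be the $k$-th leading minor of $J$, with $J_0=1$. For $|I|=|I'|=k$, the Cauchy–Binet formula gives
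$$\det M[I,I']=\sum_{|Y|=|Y'|=k}\det V[Y,I]\,\det D[Y,Y]\,\det J[Y,Y']\,\det D[Y',Y']\,\det V[Y',I'].$$
The term $Y=Y'=\{1,\dots,k\}$ contains $\delta^{k(k-1)}$, and every other term contains a higher power of $\delta$. Therefore
$$\det M[I,I']=\delta^{k(k-1)}J_kV_IV_{I'}(1+\eta),\qquad|\eta|\le\delta(2n\Lambda)^{3n^2}.\tag{3}$$
This proves (i).

The matrix $J^0=\operatorname{diag}(J_k/J_{k-1})$ has the same leading minors as $J$ and is $(n\Lambda)^{n+1}$-nested. Put $X=\Delta M\Delta$ and $X^0=\Delta B^\top J^0B\Delta$. Apply (3) to both $J$ and $J^0$. For large $c_0$, the ratio of corresponding minors of $X$ and $X^0$ lies in $[1-\theta,1+\theta]$, where $\theta=\kappa/(8n)$.

The matrix $X^0$ is symmetric positive definite. Let $w_Y=\det X^0[Y,Y]$ and $W=\sum_Yw_Y=\det(I+X^0)$. Then $|\det(I+X)-W|\le\theta W$.

A diagonal cofactor of $I+X^0$ is a partial sum of the $w_Y$. For $i\ne j$, the $(i,j)$ cofactor is a signed sum of the minors $\det X^0[Y\cup\{j\},Y\cup\{i\}]$ over the sets $Y$ avoiding $i$ and $j$. The compound matrices of $X^0$ are positive definite, so each such minor has modulus at most $(w_{Y\cup\{i\}}+w_{Y\cup\{j\}})/2$. In either case the moduli of the terms sum to at most $W$.

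The same expansions hold for $I+X$, so corresponding cofactors differ by at most $\theta W$. The entries of the two inverses thus differ by at most $4\theta$. Since $\|2(I+X^0)^{-1}-I\|\le1$, we obtain (ii). ∎

The next theorem uses the mode products by which diagonalizable tensors are defined. If $G(u)=\mathcal Gu^{m-1}$, then $B^\top G(Bx)$ is the map of $\mathcal G\times_1B^\top\cdots\times_mB^\top$.

**Theorem 3.4.** *Let $G:\mathbb R^n\to\mathbb R^n$ be a homogeneous polynomial map of degree $m-1$ whose Jacobian is $\Lambda$-nested on the unit sphere. Take $\kappa,\delta$ as in Lemma 3.3, and let $\mathcal Ax^{m-1}=B^\top G(Bx)$. Then $\mathcal A$ is a strong $P$ tensor of handicap at most $\kappa$. If $x$ solves (2), then $u=Bx$ satisfies*
$$G_n(u)>0,\qquad|G_j(u)|\le\delta\,n^{n^2+n}G_n(u)\quad(j<n).\tag{4}$$

*Proof.* Write $F(x)=\mathcal Ax^{m-1}$. By Lemma 3.3(i), $F'$ has positive principal minors on the unit sphere. By compactness, so does the Jacobian of $F(x)-\varepsilon(x_i^{m-1})_i$ for some $\varepsilon>0$. By homogeneity, Theorem 2.2(ii) applies to this map. Since $t^{m-1}$ is strictly increasing, $\mathcal A$ is a strong $P$ tensor.

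Fix a positive diagonal matrix $\Delta$, and let $\Psi(x)=x+\Delta F(\Delta x)$. Lemma 3.3(ii) gives $\|2\Psi'(x)^{-1}-I\|\le1+\kappa$ everywhere. Indeed, a positive scalar factor can be absorbed in $\Delta$, and $\Psi'(0)=I$. By Theorem 2.2(iii), $\Psi$ is a diffeomorphism, so $2\Psi^{-1}-\mathrm{id}$ is $(1+\kappa)$-Lipschitz.

For $a=x-x'$ and $b=F(x)-F(x')$, this says that $\|\Delta^{-1}a-\Delta b\|\le(1+\kappa)\|\Delta^{-1}a+\Delta b\|$. Hence
$$4a^\top b\ge-3\kappa\|\Delta^{-1}a+\Delta b\|^2.$$
The infimum of the squared norm over $\Delta$ is $4\sum_i\max\{a_ib_i,0\}$. This proves the bound on the handicap.

Finally, $DG(u)=V^{-\top}F(x)$. The formula for divided differences at the nodes $1,\dots,n$ shows that the last row of $V^{-\top}$ has entries
$$\frac1{(s-1)!\,(n-s)!}\ge n^{-n}.$$
All entries of $V^{-\top}$ have modulus at most $n^{n^2}$. If $x$ solves (2), then $F(x)\ge0$, and $F(x)\ne0$ by the strong $P$ property. Thus $\delta^{n-1}G_n(u)\ge n^{-n}e^\top F(x)>0$ and $\delta^{j-1}|G_j(u)|\le n^{n^2}e^\top F(x)$. This gives (4). ∎

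By (4), the inequalities (2) force $n-1$ equations to hold almost exactly. We now encode a verifiable line in such equations.

### 3.2. From a verifiable line to a network

Let $\beta:\mathbb R\to[0,1]$ be a $C^2$ function that equals $1$ on $[-1,1]$ and $0$ outside $(-2,2)$. Extend the circuits to inputs in $[0,1]$ by reading AND as a product, NOT as $1-a$, and a memory gate as $1-\beta(4p)$. All wire values stay in $[0,1]$.

For $j\ge1$ and $a\ge0$, put $\varphi_j(a)=\beta(2^ja)+1-\beta(2^{-j}a)\in[0,1]$. Then $\varphi_j(a)=1$ if $a\le2^{-j}$ or $a\ge2^{j+1}$. Moreover,
$$\varphi_j(a)>0\ \Longrightarrow\ \beta(a)\in\{0,1\}\ \text{ and }\ \varphi_i(a)=1\ \text{ for }1\le i<j.\tag{5}$$

The variable $y=(y^1,\dots,y^k)\in\mathbb R^{kb}$ consists of $k$ registers. Starting from $c^k=v_0$, define for $j=k,\dots,1$
$$\begin{aligned}
\hat y^j_l&=\beta(4y^j_l-4),\\
t_j&=(s_k,\dots,s_{j+1},1,0,\dots,0)\in[0,1]^k,\\
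a_j&=2^{k+1}\,\mathrm{Ver}(t_j,\hat y^j)\prod_{l=1}^b\big(\beta(8y^j_l)+\beta(8y^j_l-8)\big),\\
s_j&=1-\beta(a_j),\\
c^{j-1}&=s_j\hat y^j+(1-s_j)c^j.
\end{aligned}$$
Binary words are read as integers, with the most significant bit first. Thus $s_j$ records whether register $j$ holds $v_{t_j}$.

Let $v^+=\mathrm{Suc}((s_k,\dots,s_1),c^0)$. For $j=1,\dots,k$, define
$$\lambda_j=\prod_{i>j}\varphi_j(a_i),\qquad\omega_j=\prod_{i<j}\prod_{l=1}^b\beta(2^{j+2}h^i_l),\qquad\mu_j=\beta(2^{j+1}a_j),$$
$$h^j=y^j-\lambda_j\omega_j\big((1-\mu_j)\hat y^j+\mu_jv^+\big).$$

**Lemma 3.5.** *All leading principal minors of the Jacobian of $h=(h^1,\dots,h^k)$ equal $1$ everywhere. If $\|h(y)\|_\infty\le2^{-k-2}$, then $\|y^1-v_{2^k-1}\|_\infty\le1/8$.*

*Proof.* Whenever $t_i$ is binary, the definitions give
$$a_i>0\Rightarrow\hat y^i=v_{t_i},\qquad\|y^i-v_{t_i}\|_\infty\le\tfrac18\Rightarrow a_i=2^{k+1}.\tag{6}$$
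If $\lambda_j>0$, then $t_j,\dots,t_k$ are binary by (5). We show by induction on $j$ that
$$\lambda_j>0\ \Longrightarrow\ h^j=y^j-\lambda_j\omega_jv_{t_j}.\tag{7}$$

We may assume $\omega_j>0$. If $\mu_j<1$, then $a_j>0$, so $\hat y^j=v_{t_j}$. It remains to show that $\mu_j>0$ implies $v^+=v_{t_j}$.

If $\mu_j>0$, then $a_j<2^{-j}$. Hence $s_j=0$ and $\varphi_i(a_j)=1$ for $i<j$. Since $\omega_j>0$, we also have $\|h^i\|_\infty<2^{-j-1}\le1/8$ and $\omega_i=1$ for $i<j$.

Consider $i=j-1,\dots,1$ in turn. By (5) and the indices already treated, $\lambda_i=1$. The induction hypothesis gives $h^i=y^i-v_{t_i}$. By (6), $a_i=2^{k+1}$, so $s_i=1$.

It follows that $(s_k,\dots,s_1)$ represents $t_j-1$. If this word is zero, then $c^0=v_0$. Otherwise, for the least $i$ with $s_i=1$, the word equals $t_i$ and $c^0=\hat y^i=v_{t_i}$. In both cases $v^+=v_{t_j}$, which proves (7).

Where $\lambda_j>0$, the word $t_j$ is locally constant, so
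$$dh^j+\lambda_jv_{t_j}\,d\omega_j=dy^j-\omega_jv_{t_j}\,d\lambda_j.$$
Where $\lambda_j=0$, we have $d\lambda_j=0$ because $\lambda_j\ge0$, and therefore $dh^j=dy^j$. Now $\omega_j$ is a function of $h^1,\dots,h^{j-1}$, and $\lambda_j$ is a function of $y^{j+1},\dots,y^k$. Hence $h'$ is a unit lower triangular matrix times a unit upper triangular matrix. This proves the first assertion.

If $\|h\|_\infty\le2^{-k-2}$, then every $\omega_j$ equals $1$. Applying (7) and (6) for $j=k,\dots,1$ gives $\lambda_j=s_j=1$ and $\|y^j-v_{t_j}\|_\infty\le1/8$. In particular $t_1=2^k-1$. ∎

We next replace $h$ by a map defined through polynomial equations of bounded degree. A **network** has inputs $y\in\mathbb R^r$, gate variables $z_1,\dots,z_g$, and residuals
$$E_j(y,z)=z_j\big(1+\|\alpha_j\|^2+z_j^2\big)^{\nu_j}-p_j(\alpha_j).\tag{8}$$
Here $\alpha_j$ is a vector of at most $S$ affine functions of $(y,z_1,\dots,z_{j-1})$. The exponent $\nu_j$ is an integer in $[1,(m-4)/2]$, and $p_j$ is a polynomial of degree at most $2\nu_j+1$.

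Since $\partial E_j/\partial z_j\ge1$, the system $E=0$ has a unique solution $z(y)$. The network computes $f(y)=o(y,z(y))$, where $o$ is an affine map into $\mathbb R^r$.

**Lemma 3.6.** *Let a verifiable line have circuits of total size $L$, where $k$, $b$, $L$ and all fan-ins are at most $S$. Then there is a network with $r=kb$ inputs, $O((kL+k^2b)\log S)$ gates and moderate coefficients such that*

(i) *$f'(y)$ is a $\Lambda$-$P$ matrix for all $y$, with $\Lambda$ moderate;*

(ii) *for a fixed matrix $B_0$ and a tolerance $\xi$, rounding the first $b$ coordinates of $B_0y$ gives the sink whenever $y$ is within $\xi$ of the zero of $f$.*

*The form of each memory gate occurs as $p_j$ in at most $k+1$ gates, and nothing else in the network depends on its coefficients.*

*Proof.* Let $\psi(a)$ be the real root $z$ of $z(1+a^2+z^2)=2$, which is computed by one gate. The function $\psi$ is even, decreases in $|a|$, takes values in $(0,1]$, and has bounded first and second derivatives. It equals $1/2$ at $|a|=\sqrt{11}/2\in(3/2,7/4)$.

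Let $\tilde\beta$ be $\psi$ followed by $\ell$ iterations of $t\mapsto3t^2-2t^3$. These iterations converge quadratically to $0$ on $[0,1/2)$ and to $1$ on $(1/2,1]$. So, in the $C^1$ norm, $\tilde\beta$ is within $O(2^{-c_12^\ell})$ of $1$ on $|a|\le3/2$ and of $0$ on $|a|\ge7/4$, with $c_1>0$ absolute.

Define $\beta$ by joining $\tilde\beta$ to these constants with fixed smooth cutoffs on $1\le|a|\le3/2$ and $7/4\le|a|\le2$. The $C^2$ norms of $\beta$ and $\tilde\beta$ are $2^{O(\ell)}$, which is moderate uniformly for $\ell\le S$. Taking $\ell=O(\log S)$ makes $\|\beta-\tilde\beta\|_{C^1}$ smaller than any prescribed tolerance.

The map $h$ is built from affine maps and $O(kL+k^2b)$ nonlinear operations, namely $\beta$, products and memory forms. The arguments of products and memory forms lie in $[0,1]$ for every $y$. Each operation has moderate first and second derivatives on a unit neighborhood of the range of its arguments.

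By induction along the operations, the chain rule shows that $h'$ is moderate. It also shows that perturbing every operation by a sufficiently small tolerance in $C^1$ changes $h$ and $h'$ by at most a moderate multiple of that tolerance, uniformly in $y$.

First replace $\beta$ by $\tilde\beta$. Then consider each product or memory form $p(a)$, of degree $d'\in\{2,m-3\}$. Replace it by $\eta^{-d'}z$, where $z$ is the gate (8) with polynomial $p$, argument $\eta a$ and exponent $(m-4)/2$. The new value $\zeta$ satisfies
$$\zeta\big(1+\eta^2\|a\|^2+\eta^{2d'}\zeta^2\big)^{(m-4)/2}=p(a).$$
On the relevant bounded set it differs from $p$ in $C^1$ by a moderate multiple of $\eta$.

We obtain a network whose map $\tilde h$ is within any prescribed tolerance of $h$ in $C^1(\mathbb R^r)$. By Lemma 3.5 and stability, we may assume that $\tilde h'$ is nested with a moderate constant, and that $\|\tilde h-h\|_\infty\le2^{-k-2}$.

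Take $B_0$ from Lemma 3.3 in dimension $r$, and put $f(y)=B_0^\top\tilde h(B_0y)$. This changes only the affine parts of the network and gives (i). By Theorem 2.2(iii), $f$ has a unique zero. Lemma 3.5 gives (ii) for any $\xi\le1/(8\|B_0\|)$. ∎

### 3.3. From a network to a homogeneous map

Once the gate values are independent variables, the Jacobian must be nested even where the gate equations fail. We achieve this with a skew-symmetric coupling. After elimination it adds $K\|E\|^2I$ to the Jacobian, so it has no effect where the gates are correct and dominates where they are not.

**Lemma 3.7.** *Let a network with moderate coefficients compute $f$, where $f'$ is everywhere a $\Lambda$-$P$ matrix and $\Lambda$ is moderate. Let $f(y^*)=0$, let $\xi$ be a tolerance, and let $g+gr+r+1\le n\le S^{O(1)}$. Then there is a homogeneous polynomial map $G$ of degree $m-1$ in variables $u=(z,w,y,u_n)\in\mathbb R^n$, with moderate coefficients, such that*

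(i) *$G'$ is nested on the unit sphere, with a moderate constant;*

(ii) *$u^\top G(u)$ is bounded below by a tolerance on the unit sphere;*

(iii) *for some tolerance $\zeta$, the conditions $G_n(u)>0$ and $|G_j(u)|\le\zeta G_n(u)$ for all $j<n$ imply $u_n>0$ and $\|y/u_n-y^*\|\le\xi$.*

*Proof.* Constants written as $C$, $C_i$ or $O(\cdot)$ are moderate and depend only on parameters already chosen.

*Step 1: the gates.* Let $Q_j=1+\|\alpha_j\|^2+z_j^2$. The first partial derivatives of $E_j$ have degree at most $2\nu_j$ in $(\alpha_j,z_j)$, and $\partial E_j/\partial z_j\ge Q_j^{\nu_j}$. Their ratios to $\partial E_j/\partial z_j$ are therefore bounded and Lipschitz on the whole space, with moderate constants.

Since $\partial_zE$ is lower triangular, the same holds for
$$Z=-(\partial_zE)^{-1}\partial_yE\qquad\text{and}\qquad H=\partial_yo+(\partial_zo)Z.$$
Also $\|(\partial_zE)^{-1}\|\le C$, so $\|z-z(y)\|\le C\|E\|$. As $H=f'(y)$ at $z=z(y)$, we obtain
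$$\|H\|\le C_1,\qquad\|H-f'(y)\|\le C_1\|E\|.\tag{9}$$

Substitute $\gamma^jz_j$ for $z_j$, with $\gamma$ moderate and large. This preserves (9). Afterwards, in row $j$ of $E'$, the entry $\partial E_j/\partial z_j$ is at least $1$ and at least $4mn$ times the sum of the moduli of the other entries. Consequently $\|Z\|_\infty\le1/(4mn)$ and $\|Z\|\le1/(2m)$.

*Step 2: the map.* For a tolerance $\tau$, put
$$T^\tau_j(u)=u_j^{m-1}+\tau\|u\|^{m-2}u_j,\qquad\pi_j=(m-1)u_j^{m-2}+\tau\|u\|^{m-2}.$$
The Jacobian of $T^\tau$ is $\operatorname{diag}(\pi)+\tau(m-2)\|u\|^{m-4}uu^\top$. The weighted arithmetic–geometric mean inequality gives $\pi_j\ge\tau^{(m-3)/(m-2)}|u_j|\|u\|^{m-3}$. Hence, for $u\ne0$,
$$(T^\tau)'=\operatorname{diag}(\pi)(I+\Xi),\qquad\|\Xi\|_\infty\le m\sqrt n\,\tau^{1/(m-2)}.\tag{10}$$
Choose $\tau$ so that this bound is at most $\theta=\frac12(2r\Lambda)^{-2r}$.

Introduce variables $w_{ji}$ for $j\le g$ and $i\le r$, and write $u'=(z,w,y)$. Define $\Phi(u')$ by
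$$\Phi^z_j=E_j,\qquad\Phi^w_{ji}=K(w_{ji}-E_jy_i),\qquad\Phi^y_i=o_i(y,z)+K\sum_jE_jw_{ji}.$$
To reach dimension $n$, add further coordinates $w_l$ with $\Phi^w_l=Kw_l$. The degree of $\Phi$ is at most $m-2$. Set
$$G_j(u)=u_n^{m-1}\Phi_j(u'/u_n)+\varepsilon_jT^\tau_j(u)\quad(j<n),\qquad G_n(u)=W\,T^{\tau^*}_n(u).\tag{11}$$
Here $\varepsilon_j=\varepsilon_0$ in the $z$ rows and $\varepsilon_j=\varepsilon$ in the other rows, with $\varepsilon_0\le\varepsilon\le1$. We choose $K,\varepsilon,\varepsilon_0,\tau^*,W$ in this order.

Put $\hat G(u')=(G_j(u',1))_{j<n}$ and $J=\hat G'$. In Steps 3 and 4 we write $u=(u',1)$.

*Step 3: the choice of $K$.* We claim that, for a moderate $K$ and $\varepsilon_0=0$, all leading minors of $J$ are at least $1/(2\Lambda)$, for every $u'$ and every $\varepsilon\in[0,1]$.

The $z$ block is triangular with diagonal entries at least $1$. Its Schur complement is the derivative of the remaining rows along $dz=Z\,dy$. Along these directions $dE=0$, so the Schur complement is
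$$\Sigma=\begin{pmatrix}KI&-K\Omega\\K\Omega^\top&H\end{pmatrix}+\varepsilon\tilde T.$$
Here $(\Omega\,dy)_{ji}=E_j\,dy_i$, with zero rows for the added coordinates, so $\Omega^\top\Omega=\|E\|^2I$. The matrix $\tilde T$ consists of the $(w,y)$ rows of $(T^\tau)'$ applied to $(Z\,dy,dw,dy,0)$. Since $\|Z\|\le1/(2m)$,
$$\tfrac12(\tilde T+\tilde T^\top)\succeq\tfrac12\tau\|u\|^{m-2}I,\qquad\|\tilde T\|\le4m\|u\|^{m-2}.$$

Suppose first that $\varepsilon\tau\|u\|^{m-2}\ge2(C_1+1)$. The terms in $\Omega$ cancel in the symmetric part of $\Sigma$, which is therefore at least $I$. All principal minors of $\Sigma$ are then at least $1$.

In the opposite case, $\|\varepsilon\tilde T\|\le8m(C_1+1)/\tau$. This bound is independent of $K$, $\varepsilon$ and $u$. The $w$ block is $KI+O(1)$, so its principal minors are at least $1$ for large $K$. Its Schur complement is
$$\Sigma_1=H+\varepsilon\tilde T_{yy}+K\|E\|^2I+O\big(\|E\|+\|E\|^2+K^{-1}\big).$$

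Let $\rho$ be a tolerance, and suppose that $\|E\|\le\rho$. Divide the row of $y_i$ by $1+\varepsilon\pi_{y_i}+K\|E\|^2$. By (9) and (10), the result differs entrywise by at most $\theta+O(\rho+K^{-1})$ from
$$(I-\Theta)f'(y)+\Theta,$$
where $\Theta$ is diagonal with entries in $[0,1)$. The principal minors of this matrix are convex combinations of those of $f'(y)$, including the empty minor $1$. So it is a $\Lambda$-$P$ matrix. For small $\rho$ and large $K$, stability shows that all principal minors of $\Sigma_1$ are at least $1/(2\Lambda)$.

If $\|E\|>\rho$, then $\Sigma_1=K\|E\|^2I+O(1+\|E\|^2)$. After a further increase of $K$, its symmetric part is at least $I$. The claim follows.

*Step 4: the choice of $\varepsilon$ and $\varepsilon_0$.* The point $u^*=(z(y^*),0,y^*)$ has moderate norm, and $\Phi(u^*)=0$. There is a constant $C_2$, independent of $\varepsilon$ and $\varepsilon_0$, with two properties. First, $\|\hat G(u^*)\|\le C_2\varepsilon$. Second, $\|J^{-1}\|\le C_2$ at every point of the unit ball about $u^*$ where $\det J\ge1/(4\Lambda)$. Fix a tolerance $\varepsilon\le\xi/(2C_2^2)$.

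The absolute row sums of $\Phi'$ are at most $C\|u\|^{m-3}$. Choose a moderate $R\ge\max\{4C/(\varepsilon\tau),\|u^*\|+2\}$. By Step 3, for a small enough tolerance $\varepsilon_0$, all leading minors of $J$ are at least $1/(4\Lambda)$ when $\|u\|\le R$.

When $\|u\|\ge R$, each diagonal entry of $J$ exceeds the sum of the moduli of the other entries in its row by at least $\varepsilon_0\tau\|u\|^{m-2}/4$. For the $z$ rows this follows from Step 1 and (10). For the other rows it follows from (10) and the choice of $R$. By Gershgorin's theorem, the leading minor of order $j$ is at least the $j$-th power of this margin.

Now rescale $u$ to the unit sphere. Use $G'(-u)=G'(u)$, and use continuity at $u_n=0$. It follows that the leading minors of $G'$ of order less than $n$ are bounded below by a tolerance on the whole sphere.

*Step 5: the conclusions.* By (10), the last row of $G'$ on the sphere equals $e_n^\top+O((\tau^*)^{1/(m-2)})$ times a factor of at least $W\tau^*$. Expanding along this row proves (i) for a small tolerance $\tau^*$ and any moderate $W\ge1$.

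The first term of $G_j$ in (11) is divisible by $u_n$. Hence, on the sphere,
$$u^\top G(u)\ge\varepsilon_0\tau(1-u_n^2)-C|u_n|+Wu_n^m,$$
where we may take $C\ge1$. The right side is at least $\varepsilon_0\tau/2$ when $|u_n|\le\varepsilon_0\tau/(4C)$. A moderate $W$ makes it at least $1$ elsewhere. This proves (ii).

By Step 4 and homogeneity, $\|J^{-1}\|$ is moderate everywhere. Thus $\hat G$ is a diffeomorphism whose inverse has a moderate Lipschitz constant. Lift the segment from $\hat G(u^*)$ to $0$. While the lifted path lies in the unit ball about $u^*$, its length is at most $C_2^2\varepsilon\le\xi/2$. It therefore stays in that ball, and $\|\hat G^{-1}(0)-u^*\|\le\xi/2$.

Finally, let $u$ satisfy the conditions in (iii). Then $u_n>0$, and we may scale so that $u_n=1$. We have
$$\|\hat G(u')\|\ge(\varepsilon_0\tau\|u'\|-C)\|u\|^{m-2},\qquad G_n(u)\le2W\|u\|^{m-2}.$$
So $\|u'\|$ has a moderate bound independent of $\zeta\le1$, and $\|\hat G(u')\|=O(\zeta)$. For a small tolerance $\zeta$, this gives $\|u'-\hat G^{-1}(0)\|\le\xi/2$, which proves (iii). ∎

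### 3.4. Proofs of the lower bounds

Given a verifiable line, apply Lemma 3.6 and then Lemma 3.7 with $n\ge S$. Apply Theorem 3.4 with $\kappa=2^{-n}$ and a small enough tolerance $\delta\le\zeta n^{-n^2-n}$.

We have $\mathcal Ax^m=(Bx)^\top G(Bx)$, and $B^{-1}$ is moderate. After multiplication by a moderate constant, the tensor therefore belongs to $\mathcal C_c(m,n)$ for an absolute $c$.

If $x$ solves (2), then (4) and Lemma 3.7(iii) apply to $u=Bx$. Rounding the first $b$ coordinates of $B_0y/u_n$ gives the sink. We call this operation *decoding* $x$. It does not depend on the memory forms.

*Proof of Theorem 3.1.* Take a line without memory gates. All coefficients in the construction are rational and have polynomial length. Since $m$ is fixed, the entries of $\mathcal A$ are obtained by expanding $B^\top G(Bx)$ in polynomial time. Decoding also takes polynomial time. Thus finding the sink reduces to (2). ∎

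*Proof of Theorem 3.2.* Put $S=n$ and $d=m-3$. Let $N$ be the largest power of two not exceeding $n/\log^6n$. Let $M=N^d=2^b$, and let $2^k$ be the largest power of two with
$$2^kN\log^3n\le M/\log^4M.\tag{12}$$
For large $n$ we have $2^k-1\ge n^{m-4}/(\log n)^{6m}$. Suppose that an algorithm solves (2) on the class with at most $2^k-2$ evaluations. Extend its rules arbitrarily, with the same bound, to all sequences of answers.

*The memory.* Identify $\{0,1\}^b$ with the set of addresses $\{1,\dots,N\}^d$. A table $c\in\mathbb R^M$ defines the form
$$p_c(\chi^1,\dots,\chi^d)=\sum c_{i_1\cdots i_d}\,\chi^1_{i_1}\cdots\chi^d_{i_d}.$$
At unit vectors this form returns the entry at the corresponding address.

With $1+k+b$ tables we store one record at each address, consisting of a flag, a time and a next address. The circuit $\mathrm{Ver}(t,v)$ checks that the record at $v$ has flag $1$ and time $t$. The circuit $\mathrm{Suc}(t,v)$ returns its next address. These circuits have size $O(N\log N)$, with constants now depending on $m$. The construction needs $O(N\log^5n)\le n$ coordinates.

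By Lemma 3.6 and (11), an evaluation is determined by the values and gradients of the forms $p_c$ at $O(\log^2n)$ points. These points are fixed linear functions of the query. This holds also when $u_n=0$, because the forms are homogeneous.

An evaluation therefore depends on each table only through its inner products with at most $N\log^3n$ vectors determined by the query. Let $P_t$ be the orthogonal projector onto the span of these vectors for the first $t$ queries. Thus $P_0=0$, and $P_t$ stays constant once the algorithm stops. By (12), $\operatorname{rank}P_t\le M/\log^4M$.

*The adversary.* Start with zero tables and a fixed address $v_0$. For $t=0,\dots,2^k-1$, do the following.

1. If $t<2^k-1$, receive query $t+1$, if there is one. Draw $v_{t+1}$ uniformly among the unused addresses $v$ with $\|P_{t+1}e_v\|^2\le4/\log^4M$. If the algorithm has stopped, also exclude the address decoded from its output.
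2. Form the record $(1,t,v_{t+1})$, using the zero word as next address in the last round. For each bit of the record equal to $1$, add $\pm(I-P_t)e_{v_t}$ to the corresponding table, with an independent uniform sign.
3. Answer query $t+1$, if there is one, from the current tables.

Since $\sum_v\|P_{t+1}e_v\|^2=\operatorname{rank}P_{t+1}$, at least $M/2$ addresses are available in each draw. The additions in round $t$ are orthogonal to the range of $P_t$. Hence all answers agree with the final tables.

*The final tables.* Fix a table and an address $i$. Up to an error $X$, the final entry is $0$ or $\pm1$ according to the stored bit, and it is $0$ at an unused address. The error is a sum of terms $\pm x_t$ over some of the rounds, where $x_t=(P_t)_{i,v_t}$.

We have $x_0=0$ and $x_t^2\le4/\log^4M$. The projector $P_t$ is fixed before $v_t$ is drawn, so the conditional expectation of $x_t^2$ is at most $2\|P_te_i\|^2/M\le2/M$. Put $Y=\sum_tx_t^2$. The inequality $\exp(a)\le1+2a$ on $[0,1]$ gives
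$$\mathbb E\exp\big(\tfrac14Y\log^4M\big)\le\exp\big(2^k\log^4M/M\big)\le3.$$
Thus $Y>1/\log^2M$ has probability at most $3\exp(-\frac14\log^2M)$.

Each sign is drawn after its coefficient is known. Hence $\mathbb E\exp(\lambda X-\lambda^2Y/2)\le1$ for every real $\lambda$, and
$$\mathbb P\big(|X|>\tfrac14,\ Y\le1/\log^2M\big)\le2\exp\big(-\tfrac1{32}\log^2M\big).$$

A union bound over the $(1+k+b)M$ entries shows that, for large $n$, some outcome has all errors at most $1/4$. For this outcome the memory gates are valid and describe the line $v_0,\dots,v_{2^k-1}$. The resulting tensor belongs to $\mathcal C_c(m,n)$ and agrees with every answer given.

The algorithm stopped before the sink was drawn, so its output does not decode to the sink. The output therefore does not solve (2), a contradiction. ∎

## 4. Conclusion

For every even order $m\ge6$, the passage from monotone tensors to strong $P$ tensors makes even the starting point of the potential reduction method hard to find. Positive definiteness and an exponentially small handicap do not remove the difficulty. A polynomial-time bound in these orders must therefore use some further property of the tensor, unless all of PromiseUEOPL is solvable in polynomial time. For deterministic methods based on values and Jacobians, the lower bound $n^{m-4-o(1)}$ is unconditional.

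These are worst-case results, and the hard tensors have exponentially separated scales. The proof does not cover order four, because the gate residuals are at least cubic and the coupling raises their degree by one. It also leaves open the exact exponent between $m-4$ and $m-2$, and the evaluation complexity of randomized methods.
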